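# A Pickands–Balkema–de Haan Theorem of Every Order for Closed-Form Tail Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many parametric extensions of the generalized Pareto distribution (GPD) have been proposed in order to model excesses over lower thresholds. We ask for which tails such a model can help. We admit every model with finitely many parameters and a closed-form density, identifiable or not, refitted at each threshold. The true distribution need not belong to it. The following statements hold outside a set of thresholds of density zero on a logarithmic scale. For a continuous distribution with comparable successive quantile spacings, if any such model fits the excesses asymptotically, then so does the GPD, with a threshold-dependent shape. For a heavy tail, if any such model improves on a monotone, doubling bound for the error of the Pareto approximation, then so does the extended GPD of Beirlant, Joossens and Segers, with a threshold-dependent second-order parameter. On bounded ranges of excesses, the analogous statement holds at every higher order, with one more power term per order. For tails $Cx^{-1/\gamma}\{1+O(x^\rho)\}$ with known $\rho$, the extended GPD estimator of $\gamma$ at non-random thresholds $u$ is asymptotically unbiased if and only if some closed-form model has error $o(u^\rho)$.

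*AMS subject classifications:* 62G32; 60G70; 03C64.

*Key Words:* bias reduction; extended Pareto distribution; o-minimality; peaks-over-threshold; second-order regular variation.

## 1 INTRODUCTION

Risk measures for large losses are usually computed from a parametric model for the excesses of a variable $X$ over a high threshold $u$. The standard choice (Davison and Smith, 1990) is the generalized Pareto distribution (GPD),

$$\Pr[X-u>y\mid X>u]\approx(1+\gamma y/\sigma)_+^{-1/\gamma}=\bar G_{\gamma,\sigma}(y).\tag{1.1}$$

Its status rests on the theorem of Balkema and de Haan (1974) and Pickands (1975): if the rescaled excesses have any continuous limit law, that law is a GPD.

Since (1.1) often requires a very high threshold, many richer models have been proposed. Examples are the mixture and composite models of Frigessi *et al.* (2002), Peng and Qi (2004) and Cooray and Ananda (2005), and the extensions of Papastathopoulos and Tawn (2013). Belzile and Davison (2026) review the threshold problem. For heavy tails, Beirlant, Joossens and Segers (2005, 2009) introduced the extended GPD (EGPD),

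$$\Pr[X/u>x\mid X>u]\approx[x(1+\delta-\delta x^\rho)]^{-1/\gamma}=\bar G_{\gamma,\delta,\rho}(x),\qquad x\ge1.\tag{1.2}$$

Assuming second-order regular variation, they showed that the error in (1.2) is of smaller order than that of the Pareto approximation, and they obtained an asymptotically unbiased estimator of $\gamma$. They also observed that their argument would equally motivate other extensions.

What is missing is a counterpart of the theorem behind (1.1). That theorem concerns scale families only. It leaves open whether a model with ten or a hundred parameters could fit tails for which the GPD fails, or gain accuracy where the EGPD gains none. Some restriction on the model is needed, because the excess distributions of any $X$ themselves form a one-parameter family. We require only that the density of the model be given in closed form.

We show that, under growth conditions and apart from a thin set of thresholds, neither can happen. Whenever a closed-form model fits, the GPD fits. Whenever it improves on the Pareto approximation, the EGPD does too. These are the first steps of a hierarchy that continues to every order. A form of second-order regular variation thus turns out to be necessary for the improvement, and this yields a converse to the unbiasedness theorem for the EGPD.

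The closest earlier results are the characterizations of second- and higher-order regular variation by de Haan and Stadtmüller (1996) and Omey and Segers (2010). They assume that a normalized remainder converges and identify its limit. Here no convergence is assumed, and in general none holds. Threshold-dependent shapes are familiar from penultimate approximation (Gomes and de Haan, 1999), and Segers (2002) proved Tauberian theorems for the bias of the Hill estimator. It is classical that a single closed-form function has regular asymptotic behavior (Hardy, 1910; Rosenlicht, 1983). That does not suffice here, since the true distribution need not be in closed form and the fitted member changes with the threshold. Our main tool is a non-asymptotic bound, Proposition A.3, which is uniform over the whole model.

Section 2 contains the approximation theorems and section 3 the consequence for tail index estimation. Examples in section 4 show the limits of the results. Proofs are collected in the Appendix.

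## 2 THE UNIVERSAL MODELS

Call a set or function *definable* if it is definable in the structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994). This covers every function built in finitely many steps from arithmetic operations, exponentials, logarithms, real powers, case distinctions, and analytic functions restricted to compact boxes. It excludes the sine function on the whole line.

**Definition 2.1.** A *closed-form model* is a family $\mathcal M=\{G_\theta:\theta\in\Theta\}$ of distributions with densities $\phi(\theta,\cdot)$, where $\Theta\subset\mathbb R^d$ is arbitrary and $\phi:\mathbb R^{d+1}\to\mathbb R$ is definable.

A normalizing constant can be counted as an extra parameter, so neither it nor the distribution function has to be explicit. The models cited in section 1 are covered, including the EGPD with all three parameters free. So are the Burr, Student, gamma, Weibull and lognormal families, and mixtures of these with a bounded number of components. We always adjoin location and scale parameters, so it is immaterial whether $\mathcal M$ is used for $X$, $X-u$ or $X/u$.

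Let $X$ have distribution function $F$ and tail function $\bar F=1-F$. The error of the model at threshold $u$ is

$$d_{\mathcal M}(u)=\inf_{\theta\in\Theta}\,\sup_x\,\bigl|\Pr[X>x\mid X>u]-\bar G_\theta(x)\bigr|.$$

Thresholds will be indexed by a logarithmic level $t$. A set $Z\subset[0,\infty)$ is *thin* if it meets only $o(T)$ of the intervals $[j,j+1]$, $j=0,\dots,T$. The symbols $o^*$ and $O^*$ mean $o$ and $O$ as $t\to\infty$ outside some thin set.

**Theorem 2.1.** *Let $F$ be continuous, put $q(t)=F^\leftarrow(1-e^{-t})$, and assume that*

$$\frac{q(t+2)-q(t+1)}{q(t+1)-q(t)}\quad\text{is bounded away from $0$ and $\infty$ for large }t.\tag{2.1}$$

*A closed-form model with $d_{\mathcal M}(q(t))=o^*(1)$ exists if and only if there are a bounded function $\gamma(t)$ and a positive function $\sigma(t)$ such that*

$$\sup_{y\ge0}\bigl|\Pr[X-q(t)>y\mid X>q(t)]-\bar G_{\gamma(t),\sigma(t)}(y)\bigr|=o^*(1).$$

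No domain of attraction is assumed. Condition (2.1) takes the place of the non-degeneracy of the limit in the classical theorem.

Next consider heavy tails, and write $\bar F_u(x)=\bar F(ux)/\bar F(u)$. Let $\gamma>0$ and assume that

$$\sup_{x\ge1}|\bar F_u(x)-x^{-1/\gamma}|=O(A(u)),\qquad A(u)\downarrow0,\qquad\liminf_{u\to\infty}\frac{A(2u)}{A(u)}>0.\tag{2.2}$$

This is only an upper bound on the Pareto error. It says nothing about the sign or shape of that error.

**Theorem 2.2.** *Assume (2.2) and write $u=e^t$. A closed-form model with $d_{\mathcal M}(u)=o^*(A(u))$ exists if and only if there are $\delta(u)\to0$ and a bounded function $\rho(u)<0$ such that*

$$\sup_{x\ge1}\bigl|\bar F_u(x)-\bar G_{\gamma,\delta(u),\rho(u)}(x)\bigr|=o^*(A(u)).$$

For higher orders we describe a distribution $G$ by one of two functions:

$$g(s)=G^\leftarrow(1-e^{-s})\quad\text{(quantile profile)},\qquad g(s)=e^{-s}\bar G(e^s)^{-\gamma}\quad\text{(tail profile)}.$$

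The first suits all types of tail. The second suits heavy tails with index $\gamma$. Let $f$ be the profile of $F$. In the first case, for continuous $F$, the law of $X$ given $X>q(t)$ has profile $f(t+s)$. In the second, the relative excess over $e^t$ has profile $f(t+s)/f(t)$ for $s\ge0$.

Let $D$ denote differentiation. Let $\mathcal P_m^K$ be the set of real polynomials

$$P(z)=z^{m+1}+b_1z^m+\dots+b_mz,\qquad|b_i|\le K,$$

and let $\mathcal E_m^K$ be the set of real functions $p$ with $P(D)p=0$ for some $P\in\mathcal P_m^K$. In the variable $x=e^s$, such a $p$ is a constant plus $m$ power terms. Repeated roots give logarithmic factors, and for $m\ge2$ complex conjugate exponents are allowed. In particular, $\mathcal E_1^K$ consists of the functions $c_0+c_1h_\rho$ with $|\rho|\le K$, where $h_\rho(s)=\int_0^se^{\rho y}\,dy$.

Table 1: *Models contained in the first levels of the hierarchy.*

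| level | quantile profile | tail profile |
|---|---|---|
| $m=0$ | point mass | Pareto |
| $m=1$ | GPD | EGPD |
| $m=2$ | second-order expansions for real $\gamma$ | EGPD with two power terms |

The error at level $m$ is

$$\Delta_m^K(f;t)=\inf_{p\in\mathcal E_m^K}\,\sup_{0\le s\le1}|f(t+s)-p(s)|.$$

By Lemma A.1, any other bounded window would do as well as $[0,1]$. For a model $\mathcal M$, let $\mathcal G$ be the set of positive multiples of the profiles of its members, and put

$$e_L(t)=\inf_{g\in\mathcal G}\,\sup_{0<s\le L}|f(t+s)-g(s)|.$$

A *rate function* is a positive function $a$ such that $|\log a(t+s)-\log a(t)|$ is bounded for $0\le s\le1$ and large $t$.

**Theorem 2.3.** *Let $f$ be either profile of $F$, let $a$ be a rate function, and let $m\ge0$. Suppose that $\Delta_m^K(f;t)=O^*(a(t))$, and that some closed-form model has $e_L(t)=o^*(a(t))$ for every $L$. Then, for some $K'$,*

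$$\Delta_{m+1}^{K'}(f;t)=o^*(a(t)).$$

One further power term therefore suffices, however many parameters the competing model has. The theorem does not say that the two gains are equally large. The next result quantifies the gain.

**Theorem 2.4.** *Assume (2.2), let $f$ be the tail profile of $F$, and suppose that some closed-form model has $d_{\mathcal M}(u)=O(u^{-\beta}A(u))$ with $\beta>0$. For every $j\ge1$ there is a $K$ such that, for every $\omega(t)\to\infty$,*

$$\Delta_j^K(f;t)/f(t)=O^*\bigl(\omega(t)\,A(e^t)\,t^{-j}\bigr).$$

For the EGPD the gain is essentially a factor $1/\log u$, which Example 4.2 shows to be sharp. If the fitted parameters converge at a polynomial rate, the hierarchy matches the competing model's error exponent, at all thresholds. Smoothness can then replace closed form.

**Theorem 2.5.** *Let $\bar F$ be regularly varying with index $-1/\gamma<0$ and let $\beta>0$. The following are equivalent.*

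*(a) There is a family $G_\theta$, for $\theta$ near $0\in\mathbb R^d$, such that on $1\le x\le e$ the function $\bar G_\theta(x)$ is positive and has jointly continuous $\theta$-derivatives of all orders, and there are $c>0$ and $\theta(u)=O(u^{-c})$ with*

$$\sup_{1\le x\le e}|\bar F_u(x)-\bar G_{\theta(u)}(x)|=O(u^{-\beta'})\quad\text{for all }\beta'<\beta.$$

*(b) There is a real-valued finite sum $p(t)=C+\sum_jc_jt^{k_j}e^{\rho_jt}$, with $C>0$, integers $k_j\ge0$ and $\operatorname{Re}\rho_j<0$, such that*

$$\bar F(x)=[x\{p(\log x)+O(x^{-\beta'})\}]^{-1/\gamma}\quad\text{for all }\beta'<\beta.$$

*In that case the family in (a) can be chosen with tail profiles in some $\mathcal E_m^K$, with fixed exponents, and with the error bound uniform in $x\ge1$.*

The proofs are given in Appendices A.3 and A.4.

## 3 UNBIASED ESTIMATION

Consider tails of the type studied by Hall and Welsh (1984):

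$$\bar F(x)=Cx^{-1/\gamma}\{1+x^\rho\xi(\log x)\},\qquad C,\gamma>0,\quad\rho<0,\quad\xi\text{ bounded}.\tag{3.1}$$

The usual second-order condition with rate $u^\rho$ asks in addition that $\xi$ converge.

Take a random sample of size $n$ from $F$ and a non-random threshold $u$. Let $H$ and $\bar E$ be the averages of $\log(X_i/u)$ and $(X_i/u)^\rho$ over the observations exceeding $u$. Linearizing the EGPD score equations as in Beirlant *et al.* (2009, section 3), with $\rho$ known, leads to

$$\hat\gamma=H-\frac{(1-\rho H)(1-2\rho H)}{\rho^3H^2}\bigl\{(1-\rho H)\bar E-1\bigr\}.\tag{3.2}$$

**Theorem 3.1.** *Assume (3.1) and write $u=e^t$. The following are equivalent.*

*(a) Some closed-form model has $d_{\mathcal M}(u)=o^*(u^\rho)$.*

*(b) For suitable $\delta(u)$, $\ \sup_{x\ge1}|\bar F_u(x)-\bar G_{\gamma,\delta(u),\rho}(x)|=o^*(u^\rho)$.*

*(c) $\sup_{0\le s\le1}|\xi(t+s)-\xi(t)|=o^*(1)$.*

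*(d) There is a thin set $Z$ such that*

$$\sqrt k\,(\hat\gamma-\gamma)\to_dN\Bigl(0,\frac{(1-\rho\gamma)^2}{\rho^2}\Bigr)$$

*along every sequence of pairs $(n,u)$ with $u\to\infty$, $\log u\notin Z$, $k=n\bar F(u)\to\infty$ and $\sqrt k\,u^\rho=O(1)$.*

The proof is given in Appendix A.5.

*Remark 3.1.* The limit law is the one found by Beirlant *et al.* (2005) under their second-order condition. The new implication of most interest is (a)$\Rightarrow$(d). If the EGPD estimator keeps a bias on a set of thresholds that is not thin, then no closed-form model has error $o(u^\rho)$, so that adding parameters cannot restore the fit.

## 4 EXAMPLES

*Example 4.1 (oscillating tails).* Let $\bar F(x)=\exp(-x-\sin x)$ for $x\ge0$. Condition (2.1) holds because $q$ is continuous and strictly increasing with $q(t+2\pi)=q(t)+2\pi$. At the levels $t=2\pi j$, which do not form a thin set, the excess distribution is $F$ itself, and $F$ is not a GPD. By Theorem 2.1, no closed-form model has $d_{\mathcal M}(u)\to0$.

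Similarly, (3.1) with $\xi=\sin$ violates (c), although a smooth finite-dimensional family fits its excesses exactly. So closed form cannot be replaced by smoothness in Theorem 3.1. The closed-form tail $\bar F(x)=1/\log x$, for which the ratio in (2.1) tends to infinity, shows that (2.1) cannot be dropped.

*Example 4.2 (drift and sharpness).* Let $\gamma=1$, $\psi(t)=t(2+\sin\log t)$, and let $F$ have tail profile $f(t)=1+e^{-\psi(t)}$ for large $t$. Then (2.2) holds with $A(e^t)=e^{-\psi(t)}\ge e^{-3t}$.

On $[u,u^5]$ we have $\sin\log\log x=\sin\{\vartheta+\log(\log x/\log u)\}$ for some $\vartheta\in[0,2\pi]$, and the argument on the right is bounded. The laws of $X$ given $u<X\le u^5$ therefore form a closed-form model, with error $O(u^{-4})=O(A(u)/u)$. On the other hand,

$$\{f(t+s)-f(t)\}/A(e^t)=e^{-\psi'(t)s}-1+o(1),$$

and $\psi'(t)=2+\sqrt2\sin(\log t+\pi/4)$. Hence $\rho(u)$ in Theorem 2.2 cannot be taken constant.

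Let $d_0,d_1,d_2$ be the increments of a function over the three thirds of $[t,t+1]$. Members of $\mathcal E_1^K$ have $d_0d_2=d_1^2$. For $f$, the $|d_i|$ are of exact order $A(e^t)$ and $\log(d_0d_2/d_1^2)=-\psi''(t)/9+O(t^{-2})$. Thus $\Delta_1^K(f;t)\ge cA(e^t)/t$, with $c>0$, on a set that is not thin. The factor $t^{-1}$ in Theorem 2.4 for $j=1$ cannot be improved.

*Example 4.3 (exceptional thresholds).* In (3.1), for large $x$, take $C=\gamma=1$, $\rho=-1$ and $\xi(t)=\sum_{j\ge1}\chi(t-j^2)$, where $\chi(s)=(1-s^2)_+^2$. Keep only the first bump whose support meets $[\log u,\infty)$, with its position as a parameter. This gives a closed-form model with error $o(1/u)$ at all thresholds. But along $t=j^2-1$,

$$e^t\{f(t+s)/f(t)-1\}\to-e^{-s}\chi(s-1).$$

This limit is not monotone, whereas $1+\delta-\delta e^{\rho s}$ always is. So the thin set in Theorem 2.2 cannot be removed.

## A APPENDIX

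### A.1 Thin Sets and Windows

Finite unions of thin sets are thin, and so are their neighborhoods of fixed radius. If $h\ge0$ and $\{h>\varepsilon\}$ is thin for every $\varepsilon>0$, then $h=o^*(1)$. This is the usual diagonal argument for convergence in density, applied to the sequence $\sup_{[j,j+1]}h$. Interpolating $\log a$ linearly between integers changes a rate function only by a bounded factor, so we may assume that $\log a$ is Lipschitz when needed.

**Lemma A.1.** *(i) Let $\ell$ be a positive integer and $\eta>0$. If $\Delta_m^K(f;x)\le\eta$ on $[t,t+\ell]$, then some $p\in\mathcal E_m^K$ satisfies $|f-p|\le C\eta$ on $[t,t+\ell]$, where $C=C(m,K,\ell)$.*

*(ii) If $\Delta_m^K(f;t)=o^*(a(t))$ for a rate function $a$, then there are $p_t\in\mathcal E_m^K$ such that $\{f(t+s)-p_t(s)\}/a(t)\to0$, locally uniformly in $s\in\mathbb R$, as $t\to\infty$ outside one thin set.*

*Proof.* The set $\mathcal E_m^K$ is translation invariant. Choose $p_i$, with polynomial $P_i$, within $2\eta$ of $f$ on $[t+i/2,t+i/2+1]$. Then $p_{i+1}-p_i$ is annihilated by $P_i(D)P_{i+1}(D)$ and is bounded by $4\eta$ on an interval of length $1/2$.

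For solutions of monic constant-coefficient equations of fixed order with bounded coefficients, the supremum over such an interval dominates a fixed multiple of the norm of the initial values. This follows from compactness, since a nonzero solution cannot vanish on an interval. Hence $|p_{i+1}-p_i|\le C\eta$ on all of $[t,t+\ell]$, and $p=p_0$ proves (i).

By (i), for each $\ell$ and $\varepsilon$, the function $f$ is within $\varepsilon a(t)$ of $\mathcal E_m^K$ on $[t-\ell,t+\ell]$ for all $t$ outside a thin set. The diagonal argument gives (ii). $\square$

### A.2 A Uniform Bound for Closed-Form Models

We use the following consequences of the o-minimality of $\mathbb R_{\mathrm{an},\exp}$; see van den Dries and Miller (1994) and van den Dries (1998, chapters 3, 6 and 7). Points count as intervals.

- Definability is preserved by first-order formulas, and a definable family of nonempty sets has a definable selection.
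- The one-dimensional sections of a definable set are unions of a bounded number of intervals.
- Given finitely many definable sets and functions, the space has a finite partition into cells, compatible with the sets, on each of which every function is the restriction of a definable $C^1$ function on an open set. The cells are graphs of, or bands between, definable functions of the preceding coordinates.

In particular, for each $r$, a definable function of one variable is $C^r$ outside a number of points that is bounded uniformly in its parameters.

Call a family $\mathcal G$ of functions on open intervals *tame* if, for every $r$ and every definable $S\subset\mathbb R^k\times\mathbb R^{r+2}$, there is an $N$ with the following property. Each $g\in\mathcal G$ is $C^r$ outside at most $N$ points, and for each $w\in\mathbb R^k$ the remaining points $s$ with

$$(w,s,g(s),\dots,g^{(r)}(s))\in S$$

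form at most $N$ intervals.

The profiles of a closed-form model need not be definable, but they are tame. The proof is an instance of the Rolle argument of Khovanskii (1991).

**Lemma A.2.** *For a closed-form model and either type of profile, $\mathcal G$ is tame.*

*Proof.* We first show that, for definable $S$, the set

$$\{x:(\theta,w,x,\bar G_\theta(x))\in S\}\tag{A.1}$$

consists of a bounded number of intervals. By cell decomposition, whether $(\theta,w,x,y)\in S$ is determined by the cell containing $(\theta,w,x)$ and the signs of finitely many differences $y-\zeta_i(\theta,w,x)$, with $\zeta_i$ definable. Remove a bounded number of points $x$ so that, on each remaining interval, the cell is fixed, $\phi$ is continuous, each $\zeta_i$ is $C^1$, and each $\phi+\partial_x\zeta_i$ has constant sign. There $\bar G_\theta-\zeta_i$ is monotone, which proves the claim.

Now split the $x$-axis into a bounded number of points and open intervals on which $\phi(\theta,\cdot)$ is $C^r$ and either positive or zero. Put $y=\bar G_\theta(x)$.

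For the tail profile, $s=\log x$ and $g=x^{-1}y^{-\gamma}$. Differentiation in $s$ acts as $x\partial_x-x\phi\,\partial_y$.

For the quantile profile, $s=-\log y$ and $g=x$ on the intervals where $\phi>0$. Their images cover $(0,\infty)$ except for a bounded number of points. Differentiation in $s$ acts as $(y/\phi)\partial_x-y\partial_y$.

In both cases $s,g,\dots,g^{(r)}$ are definable functions of $(\theta,x,y)$, and $s$ is continuous and increasing in $x$. Tameness thus follows from (A.1). A constant multiplier of $g$ is absorbed into $w$. $\square$

For a tame family, a *jet function* is a function $J(s)=\Phi(w,s,g(s),\dots,g^{(r)}(s))$ with $\Phi$ definable. We will use the following property repeatedly.

> **(J)** After removal of a number of points that is bounded uniformly in $g$ and $w$, the function $J$ is $C^1$, its derivative is again a jet function, and $J$ and $J'$ have constant sign on each remaining interval.

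Indeed, the argument of $\Phi$ stays in a single cell on each of a bounded number of intervals. The chain rule applies there, and tameness then bounds the number of sign changes.

**Proposition A.3.** *Let $\mathcal G$ be tame, $m\ge0$, $j\ge1$ and $K\ge1$. There are constants $K'$ and $N$ with the following property. Let $g\in\mathcal G$, let $I$ be a compact interval with $I+[0,1]$ in the domain of $g$, and let $\log a$ be $K$-Lipschitz on $I$. Suppose that $\Delta_m^K(g;x)\le a(x)$ on $I$. Then, for every $\varepsilon\in(0,1]$,*

$$\Delta_{m+j}^{K'}(g;x)\le\varepsilon^ja(x)$$

*for all $x\in I$ outside at most $N$ intervals, each of length at most $N/\varepsilon$.*

*Proof.* It suffices to treat $j=1$. The general case follows by applying that case again on the remaining intervals, with $m+1,K',\varepsilon a$ in place of $m,K,a$.

Below, $C$ and $N$ depend only on $\mathcal G$, $m$ and $K$, and may change from line to line. Call a set *small* if it is covered by $N$ intervals of length $N/\varepsilon$. Put $n=m+1$. Discard the small set of points within distance $2$ of an endpoint of $I$ or of a point where $g$ is not $C^{2n+3}$.

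For each $x$, choose $P_x\in\mathcal P_m^K$ to minimize the Euclidean norm of

$$v(x)=\bigl(\{D^iP_x(D)g\}(x)\bigr)_{i=0}^{n+2},$$

and put $\tau(x)=|v(x)|$. Here and below, $D$ acts on $g$ with the coefficients of the polynomial held fixed. By definable selection, we can arrange that the coefficient vector $b(x)$ of $P_x$, and hence $v$ and $\tau$, consist of jet functions.

*Step 1: $\tau\le Ca$ outside a small set.* Take $P\in\mathcal P_m^K$ and a solution $p$ of $P(D)p=0$ such that $R=g-p$ satisfies $|R|\le2a(x)$ on $[x,x+1]$. The fundamental solutions of $P(D)p=0$ are analytic in the coefficients and in $s-x$, and these range over a compact box. So on $[x,x+1]$ the derivatives of $R$ are jet functions, with $x$, the coefficients of $P$ and the initial values of $p$ as parameters.

By (J), there is a subinterval of length at least $1/N$ on which $R',\dots,R^{(2n+2)}$ are all monotone. If $R'$ is monotone on $[y-\eta,y+\eta]$, the mean value theorem gives

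$$|R'(y)|\le\frac2\eta\sup_{[y-\eta,y+\eta]}|R|.$$

Iterating this inequality, all these derivatives are at most $Ca(x)$ in absolute value at the midpoint $y$ of the subinterval. Since $P(D)g=P(D)R$, we get $\tau(y)\le Ca(x)$.

Thus both $[x-1,x]$ and $[x,x+1]$ contain a point where $\tau\le Ca(x)$. By (J), for $x$ outside a small set, $\tau$ is monotone on $[x-1,x+1]$. Hence $\tau(x)\le Ca(x)$.

*Step 2: an equation of the next order.* Put $K'=(K+1)^2$. We show that for $x$ outside a small set there is $Q_x\in\mathcal P_{m+1}^{K'}$ with

$$\bigl|\{D^iQ_x(D)g\}(x)\bigr|\le C\varepsilon a(x),\qquad i=0,\dots,n+1.\tag{A.2}$$

Write $\kappa=\tau'/\tau$ where $\tau>0$. By (J) and Step 1, we may restrict attention to at most $N$ intervals, on each of which $\tau\le Ca$, the functions $b$ and $v$ are $C^1$, and one of the following holds throughout:

$$\tau=0,\qquad\kappa>K+1,\qquad\kappa<-K-1,\qquad|\kappa|\le K+1.$$

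In the second and third cases, $\log(\tau/a)$ is bounded above by $\log C$ and is monotone with slope at least $1$ in absolute value. So in the first three cases, $\tau\le\varepsilon a$ except on an interval of length $\log(C/\varepsilon)\le C/\varepsilon$. There we take $Q_x(z)=zP_x(z)$.

In the fourth case, let $\dot P_x(z)=b_1'(x)z^m+\dots+b_m'(x)z$ and put

$$Q_x(z)=\{z-\kappa(x)\}P_x(z)+\dot P_x(z).$$

This polynomial is monic of degree $m+2$ and vanishes at $0$. Differentiating the definition of $v$ gives

$$v_i'(x)=\{D^{i+1}P_x(D)g\}(x)+\{D^i\dot P_x(D)g\}(x),$$

and therefore

$$\bigl(\{D^iQ_x(D)g\}(x)\bigr)_{i=0}^{n+2}=v'-\kappa v=\tau\,(v/\tau)'.\tag{A.3}$$

The components of $v/\tau$ and $b$ are bounded and, by (J), monotone on each of at most $N$ intervals. So the integral of $|(v/\tau)'|+|b'|$ over the intervals in question is at most $C$, whatever their length. The set where this jet function exceeds $\varepsilon$ consists of at most $N$ intervals of total length at most $C/\varepsilon$, and is thus small.

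Outside that set, (A.3) gives (A.2). The coefficients of $Q_x$ are then bounded by $K+(K+1)K+1=K'$.

*Step 3: freezing the coefficients.* Suppose that $[x,x+1]$ misses all the small sets above, which excludes only another small set of $x$. Put $W=Q_x(D)g$ on $[x,x+1]$. Constant-coefficient operators commute, so for $y$ in this interval, (A.2) at $y$ gives

$$\bigl|\{Q_y(D)W\}(y)\bigr|=\bigl|\{Q_x(D)Q_y(D)g\}(y)\bigr|\le C\varepsilon a(x).$$

Since $Q_y$ is monic with bounded coefficients, $V=(W,W',\dots,W^{(n)})$ satisfies $|V'|\le C|V|+C\varepsilon a(x)$. Also $|V(x)|\le C\varepsilon a(x)$, by (A.2) at $x$. Gronwall's inequality yields $|W|\le C\varepsilon a(x)$ on $[x,x+1]$.

Let $p$ solve $Q_x(D)p=0$ with $p^{(i)}(x)=g^{(i)}(x)$ for $i\le n$. Then $p\in\mathcal E_{m+1}^{K'}$ and $Q_x(D)(g-p)=W$. Gronwall's inequality again gives $|g-p|\le C\varepsilon a(x)$ on $[x,x+1]$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. $\square$

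### A.3 Proofs of Theorems 2.1–2.4

In this section $C$ and $N$ do not depend on $L$, $\varepsilon$ or $t$.

*Proof of Theorem 2.3.* Enlarge $K$ so that $K\ge1$ and $\log a$ is $K$-Lipschitz. Fix $\varepsilon\in(0,1)$ and a large integer $L$, and divide the half-line into blocks $[t,t+L]$ with $t\in L\mathbb N$. On all but a vanishing proportion of the blocks, $\Delta_m^K(f;\cdot)\le Ca$ throughout, and there is $g\in\mathcal G$ with

$$\sup_{0<s\le L}|f(t+s)-g(s)|\le\varepsilon\min_{[t,t+L]}a.$$

On such a block, $\Delta_m^K(g;x)\le(C+1)a(t+x)$ for $x\in[1,L-1]$. Lemma A.2 and Proposition A.3 give

$$\Delta_{m+1}^{K'}(f;t+x)\le(C+2)\,\varepsilon\,a(t+x)$$

for these $x$, outside $N$ intervals of length $N/\varepsilon$. The upper limiting proportion of unit intervals that meet $\{\Delta_{m+1}^{K'}(f;\cdot)>(C+2)\varepsilon a\}$ is therefore at most $\{N(N/\varepsilon+2)+4\}/L$. Letting $L\to\infty$ shows that this set is thin. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

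*Proof of Theorem 2.1.* The GPD is a closed-form model, so only necessity needs proof. Put $a(t)=q(t+1)-q(t)$. For $0\le s\le1$, monotonicity and (2.1) give

$$a(t+s)\le a(t)+a(t+1)\le Ca(t).$$

The same inequality, started at $t+s$, gives $a(t)\le Ca(t+1)\le C^2a(t+s)$. So $a$ is a rate function.

Fix $\varepsilon<1/4$ and use the same blocks as above. On all but a vanishing proportion of them, $d_{\mathcal M}(q(t))$ is so small that some quantile profile $g$ of the model satisfies

$$q(t+s-\varepsilon)\le g(s)\le q(t+s+\varepsilon),\qquad1/2\le s\le L.\tag{A.4}$$

Hence $\Delta_0^K(g;x)\le Ca(t+x)$ on $[1,L-1]$. By Proposition A.3 and Lemma A.1(i), for $x$ outside $N$ intervals of length $N/\varepsilon$, some $p\in\mathcal E_1^{K'}$ is within $C\varepsilon a(t+x)$ of $g$ on $[x-1,x+2]$.

The exponent of $p$ is bounded and $|p(x+1)-p(x)|\le Ca(t+x)$. Thus $|p'|\le Ca(t+x)$ on that interval. By (A.4), $g(s-\varepsilon)\le q(t+s)\le g(s+\varepsilon)$, and so $\Delta_1^{K'}(q;t+x)\le C\varepsilon a(t+x)$. As before, we conclude that $\Delta_1^{K'}(q;t)=o^*(a(t))$.

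Lemma A.1(ii) now provides $|\gamma(t)|\le K'$ such that, outside a thin set,

$$\frac{q(t+s)-q(t)}{a(t)}-\frac{h_{\gamma(t)}(s)}{h_{\gamma(t)}(1)}\to0\quad\text{locally uniformly in }s.$$

The two terms are the quantile profiles of the rescaled excess and of a GPD. Along any sequence on which $\gamma(t)$ converges, both laws converge weakly to the same continuous law. By Pólya's theorem, the uniform distance between their distribution functions tends to zero. $\square$

*Proof of Theorem 2.2.* Again only necessity needs proof. Let $f$ be the tail profile and write $A=A(e^t)$. By (2.2), $|\log f(t+s)-\log f(t)|\le CA$ for $0\le s\le1$ and large $t$. Since $A$ is non-increasing, summation gives

$$|\log f(t+s)-\log f(t)|\le CA(1+s),\qquad s\ge0.\tag{A.5}$$

Thus $a(t)=f(t)A(e^t)$ is a rate function and $\Delta_0^K(f;t)=O(a(t))$. As $\bar F_u(e^s)$ is eventually bounded away from zero on $[0,L]$, the hypothesis gives $e_L(t)=o^*(a(t))$.

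By Theorem 2.3 and Lemma A.1(ii), there are bounded functions $c(t)$ and $\kappa(t)$ such that, outside a thin set,

$$\frac{f(t+s)/f(t)-1}{A}-c(t)h_{\kappa(t)}(s)\to0\quad\text{locally uniformly in }s.\tag{A.6}$$

By (A.5), every limit point $(c_0,\kappa_0)$ along such $t$ satisfies $|c_0|h_{\kappa_0}(s)\le C(1+s)$ for all $s\ge0$. Hence $c_0=0$ or $\kappa_0\le0$. It follows that (A.6) remains true with $\kappa(t)$ replaced by $\rho(u)=\min\{\kappa(t),-\sqrt A\}$.

Put $\delta(u)=-c(t)A/\rho(u)=O(\sqrt A)$. For large $u$ these are admissible EGPD parameters, and

$$1+\delta-\delta e^{\rho s}=1+c(t)Ah_\rho(s).$$

So $\bar F_u(e^s)-\bar G_{\gamma,\delta,\rho}(e^s)=o(A)$ locally uniformly in $s\ge0$, outside the thin set.

For large $t$, each of these two tail functions differs from $e^{-s/\gamma}$ by at most $CA(1+s)e^{-s/(2\gamma)}$. For $\bar F_u$ this follows from (A.5). For the EGPD it follows from $|c(t)Ah_\rho(s)|\le\min(CAs,|\delta|)$. The error is therefore $o^*(A)$ uniformly in $s\ge0$. $\square$

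*Proof of Theorem 2.4.* Keep $a(t)=f(t)A(e^t)$. By (A.5) and (2.2), both $\bar F_u(e^s)$ and $A(e^{t+s})/A(e^t)$ are at least $e^{-C(1+s)}$ for large $t$. Hence, for a small fixed $\eta>0$ and every large $t$, some $g\in\mathcal G$ satisfies

$$|f(t+s)-g(s)|\le e^{-\beta t/2}a(t+s),\qquad0<s\le\eta t.$$

Fix $M\ge1$ and apply Proposition A.3 on $[1,\eta t-1]$ with $m=0$ and $\varepsilon=M/t$. This gives

$$\Delta_j^K(f;x)\le CM^jx^{-j}a(x),\qquad t\le x\le(1+\eta)t,$$

except on at most $Ct/M+C$ unit intervals, where $C$ and $K$ do not depend on $M$. Summing over geometrically growing blocks, the exceptional unit intervals have upper proportion $O(1/M)$. Since $M$ is arbitrary, the set where $\Delta_j^K(f;x)>\omega(x)x^{-j}a(x)$ is thin. $\square$

### A.4 Proof of Theorem 2.5

The argument adapts the classical smoothing method for Levi-Civita's functional equation. Call a term *negligible* if it is $O(e^{-\beta't})$ for all $\beta'<\beta$.

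Assume (a), and let $f$ and $g_\theta$ be the tail profiles of $F$ and $G_\theta$. Uniformly on $[0,1]$, the difference $f(t+s)/f(t)-g_{\theta(e^t)}(s)$ is negligible. Regular variation forces $g_0=1$ there. Hence $f(t+s)/f(t)-1$ decays exponentially, and $f(t)\to C\in(0,\infty)$.

Expand $g_\theta$ in $\theta$ to an order exceeding $\beta/c$. This shows that $f(t+\cdot)$ is at negligible distance from a fixed finite-dimensional space $V\subset C[0,1]$. Test functions separate the elements of $V$, so they represent all linear functionals on $V$. Choose $\varphi\in C_c^\infty(0,1)$ with $\int v\varphi=v(0)$ for all $v\in V$. Then

$$\tilde f(t)=\int f(t+s)\varphi(s)\,ds$$

is smooth and differs negligibly from $f(t)$. Some nontrivial linear combination of $\varphi,\varphi',\dots,\varphi^{(\dim V)}$ annihilates $V$. Therefore $P(D)\tilde f$ is negligible for some nonzero polynomial $P$.

If $(D-\lambda)y$ is an exponential polynomial plus a negligible term, then so is $y$. To see this, use variation of constants, integrating the negligible term from $\infty$ when $\operatorname{Re}\lambda>-\beta$ and from a fixed point otherwise. Factorizing $P$, we find that $f$ differs negligibly from an exponential polynomial $p$, which may be taken real. Since $p-C\to0$, its exponents have negative real parts. This proves (b).

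Conversely, assume (b). Let $\psi_1,\dots,\psi_d$ be a real basis of the span of the translates of $p-C$, and put

$$g_\theta(s)=1+\sum_i\theta_i\{\psi_i(s)-\psi_i(0)\}.$$

The $\psi_i$ and $\psi_i'$ are bounded on $[0,\infty)$, so $[xg_\theta(\log x)]^{-1/\gamma}$ is a tail function for small $\theta$. Further, $p(t+s)/p(t)=g_\theta(s)$ for an exponentially small $\theta$, and this differs negligibly from $f(t+s)/f(t)$, uniformly in $s\ge0$. This gives (a) and the final assertion. $\square$

### A.5 Proof of Theorem 3.1

*(a)$\Rightarrow$(c).* The tail profile is $f(t)=C^{-\gamma}\{1-\gamma e^{\rho t}\xi(t)+O(e^{2\rho t})\}$. Apply Theorem 2.3 with $m=0$ and $a(t)=e^{\rho t}$, and then Lemma A.1(ii). There are $p_t\in\mathcal E_1^{K'}$ such that, outside a thin set,

$$e^{\rho s}\xi(t+s)-p_t(s)\to0\quad\text{locally uniformly in }s\in\mathbb R.$$

Every sequence of such $t\to\infty$ has a subsequence along which $p_t$ converges locally uniformly to some $c_0+c_1h_\kappa$. This limit is bounded in absolute value by $e^{\rho s}\sup|\xi|$ on the whole line, so it is a multiple of $e^{\rho s}$. Hence $\xi(t+s)-\xi(t)\to0$ locally uniformly.

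*(c)$\Rightarrow$(b)$\Rightarrow$(a).* Uniformly in $s\ge0$,

$$\bar F_u(e^s)=e^{-s/\gamma}\bigl[1+u^\rho\{e^{\rho s}\xi(t+s)-\xi(t)\}+O(u^{2\rho})\bigr].\tag{A.7}$$

With $\delta=\gamma u^\rho\xi(t)$, the EGPD has the same expansion with $\xi(t)$ in place of $\xi(t+s)$. Condition (c) extends to windows of any fixed length, and $\xi$ is bounded. This gives (b). The EGPD is a closed-form model, so (b) gives (a).

*(c)$\Leftrightarrow$(d).* Put $\tilde\rho=\rho\gamma$, and take any sequence $(n,u)$ with $u\to\infty$, $k\to\infty$ and $\sqrt k\,u^\rho=O(1)$. The number of exceedances is $k\{1+o_p(1)\}$. Given that number, the log-excesses are independent with tail function (A.7). They converge in law to an exponential variable with mean $\gamma$, and their moments are bounded.

Lindeberg's theorem thus applies to $(H,\bar E)$, whose centering differs from $(\gamma,1/(1-\tilde\rho))$ by $O(u^\rho)$. Linearizing (3.2) at that point gives the influence function

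$$\mathrm{IF}(y)=\frac{(1-\tilde\rho)^2}{\tilde\rho^2}\Bigl[y-\gamma-\frac{1-2\tilde\rho}{\rho}\Bigl(e^{\rho y}-\frac1{1-\tilde\rho}\Bigr)\Bigr].$$

Under the exponential law, it has mean zero and variance

$$\frac{(1-\tilde\rho)^4}{\tilde\rho^4}\,\gamma^2\Bigl\{1-\frac{1-2\tilde\rho}{(1-\tilde\rho)^2}\Bigr\}=\frac{(1-\rho\gamma)^2}{\rho^2}.$$

Its actual mean is $\int_0^\infty\mathrm{IF}'(s)\{\bar F_u(e^s)-e^{-s/\gamma}\}\,ds$. Inserting (A.7), we obtain

$$\sqrt k(\hat\gamma-\gamma)-\frac{(1-\tilde\rho)^2}{\tilde\rho^2}\sqrt k\,u^\rho B(t)\to_dN\Bigl(0,\frac{(1-\rho\gamma)^2}{\rho^2}\Bigr),\tag{A.8}$$

where $B(t)=\int\xi(t+s)\,\pi(ds)$. With $\mu=1/\gamma-\rho$ and $\nu=1/\gamma-2\rho$, the signed measure $\pi$ has an atom $\pi_0=-\gamma\rho/\mu$ at zero and density $e^{-\mu s}-\gamma\nu e^{-\nu s}$ on $(0,\infty)$.

For any sequence $u\to\infty$ we can choose $n$ so that $\sqrt k\,u^\rho\to1$. Hence (A.8) shows that (d) is equivalent to $B=o^*(1)$.

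For imaginary $z$,

$$\hat\pi(z)=\int e^{zs}\,\pi(ds)=\pi_0\,\frac{z(z+\rho)}{(z-\mu)(z-\nu)}.$$

In particular $\pi$ has total mass zero, so (c) implies $B=o^*(1)$. For the converse, partial fractions give

$$\frac{e^{hz}-1}{\hat\pi(z)}=\frac{e^{hz}-1}{\pi_0}\Bigl(1+\frac{c_1}z+\frac{c_2}{z+\rho}\Bigr)$$

for constants $c_1,c_2$. The right-hand side is the transform of a signed measure $\lambda_h$ on $[0,\infty)$, with bounded atoms at $0$ and $h$ and a density that is $O(e^{\rho s})$, uniformly in $0\le h\le1$. Uniqueness of Fourier transforms yields

$$\xi(t+h)-\xi(t)=\int B(t+s)\,\lambda_h(ds).$$

Since $B$ is bounded and fixed neighborhoods of thin sets are thin, $B=o^*(1)$ implies (c). $\square$
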